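# Weak convergence conditions for a diagonal hybrid projection-proximal point algorithm with vanishing steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alvarez, Carrasco and Pichard studied a hybrid projection-proximal algorithm applied to upper approximations $f_k$ of a convex function $\overline f$ on a Hilbert space. Assuming that the errors at the minimizers, weighted by the steps $\lambda_k$, are summable, they proved weak convergence when $\inf\lambda_k>0$. We show that $\sum\lambda_k=\infty$ suffices if $(f_k)$ is also pointwise bounded on $\operatorname{dom}\overline f$, and that Mosco convergence cannot replace this boundedness. More generally, for prescribed bounds on the approximation errors, we characterize the step sequences that give weak convergence on all problems obeying those bounds.

We also treat the usual penalty and barrier methods for solvable convex programs, under Slater's condition and $\sum\lambda_k=\infty$. For nonsmooth data, the iterates converge weakly to a solution if the penalty parameters decrease to zero and $\sum\lambda_k\varepsilon_k<\infty$. They do so at any rate $\varepsilon_k\to0$ if the optimal path has finite length, exact gradients are used, and the data are differentiable, faithfully convex and bounded on bounded sets.

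*Key words:* diagonal iteration; proximal point; hybrid method; weak convergence; vanishing steps; penalty methods

*MSC Subject Classification:* Primary: 90C25, 65K05; Secondary: 47J25, 90C51

---

## 1. Introduction

Let $H$ be a real Hilbert space and $\Gamma_0(H)$ the set of proper, lower semicontinuous, convex functions on $H$. We write $\partial_\delta f$ for the $\delta$-subdifferential, $\rightharpoonup$ for weak convergence, $\overline{\operatorname{aff}}$ for the closed affine hull, and $t_+=\max\{t,0\}$.

Fix $(f_k)\subset\Gamma_0(H)$, a tolerance $\sigma\in[0,1)$, and parameters $\lambda_k>0$, $\delta_k\ge0$, $\rho_k\in(0,2)$. The Diagonal Hybrid Projection-Proximal Point Algorithm (DHP-PPA) of Alvarez, Carrasco and Pichard [2] passes from $x^k$ to $x^{k+1}$ in two steps.

- **Proximal step.** Find $z^k,g^k\in H$ such that
$$g^k\in\rho_k\partial_{\delta_k}f_k(w^k),\quad\text{where } w^k=x^k+(z^k-x^k)/\rho_k,\tag{1}$$
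$$\|g^k+(z^k-x^k)/\lambda_k\|^2\le\sigma^2\big(\|z^k-x^k\|^2/\lambda_k^2+\|g^k\|^2\big).\tag{2}$$
- **Projection step.** Set
$$x^{k+1}=x^k-\beta_kg^k,\qquad \beta_k=\langle g^k,x^k-z^k\rangle/\|g^k\|^2,\tag{3}$$
with the convention $\beta_k=\lambda_k$ if $g^k=0$.

As in [2], the parameters satisfy
$$\sum\lambda_k\delta_k<\infty,\qquad 0<R_1\le\rho_k\le R_2<2.\tag{4}$$
The relative error test comes from Solodov and Svaiter [19, 20]. The choice $\sigma=0$, $\delta_k=0$, $\rho_k=1$ gives the *exact iteration* $x^{k+1}=(I+\lambda_k\partial f_k)^{-1}x^k$.

The general convergence theorem of [2] concerns a function $\overline f\in\Gamma_0(H)$ with
$$\operatorname{Argmin}\overline f\ne\emptyset\quad\text{and}\quad \overline f\le f_k\ \text{ for all }k,\tag{5}$$
$$\sum\lambda_k\,[f_k(\bar x)-\min\overline f]<\infty\quad\text{for all }\bar x\in\operatorname{Argmin}\overline f.\tag{6}$$
By [2, Theorem 3.1], the iterates converge to a minimizer if $\dim H<\infty$ and $\sum\lambda_k=\infty$. In infinite dimension, weak convergence is obtained only for $\inf\lambda_k>0$, which forces the errors in (6) to be summable by themselves. The same restriction appears in [2, Theorem 4.1] on parametric schemes.

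For the exact iteration with a fixed function, $\sum\lambda_k=\infty$ suffices in every dimension [12]. The proof uses the decrease of the function values, which is lost when the objective changes or a projection step is added. Early results on diagonal proximal methods are in [8, 14].

Much of the later Hilbert space theory concerns the two-function scheme $f+\varepsilon_kh$ and its rescaling as an exterior penalty [6, 7, 13, 16]. For example, in our scaling, [16, Corollary 8] requires $\liminf\lambda_k>0$ together with either inf-compactness or a growth restriction on the penalty parameter. The recent paper [11] uses a constant step and polynomially decaying $\varepsilon_k$. For general families in continuous time, [4] proves ergodic convergence under a summability condition, and convergence of the trajectories in further cases, such as nonincreasing families. In $\mathbb R^n$, penalty trajectories were shown to converge without a fast or slow parametrization condition in [9, 15].

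We obtain the following results.

1. Under (4)–(6), weak convergence holds with $\sum\lambda_k=\infty$ whenever $(f_k)$ is pointwise bounded on a dense subset of $\operatorname{dom}\overline f$. This is one case of Theorem 3.1, which also contains both convergence statements of [2, Theorem 3.1].
2. The condition in Theorem 3.1 is optimal in the worst case over problems with prescribed error bounds (Theorem 3.2).
3. The method extends to families with a finite-length path of approximate minimizers and suitably nested scales (Theorem 4.1). This strengthens the weak convergence statement of [2, Theorem 4.1] and covers penalty/barrier methods with nonsmooth data under fast parametrization (Corollary 4.1).
4. For penalty/barrier methods with differentiable, faithfully convex data that are bounded on bounded sets, neither a fast nor a slow condition is needed, provided that $\delta_k=0$ and the optimal path has finite length (Theorem 4.2).

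To our knowledge, these results are new in infinite dimension even for the exact iteration.

The main tool is an upcrossing argument. Such arguments are classical for gradient methods [1, 10], where they use a bound on the change of the values or gradients during one step. No such bound is available here. We use instead a one-sided bound on the change of $\|x^k-u\|^2$ at points $u$ that are *not* minimizers. This enlarges the set to which Opial's argument [17] applies. Theorem 4.2 adapts the induction of Amemiya and Ando [3] for random products of linear contractions.

Section 2 collects the lemmas, §3 proves the general theorem and its optimality, and §4 deals with parametric schemes.

## 2. Preliminaries

For $u\in H$ and $w\in\operatorname{dom}f_k$, put
$$\Delta_k(u,w)=2\big[f_k\big(\tfrac{u+w}2\big)-f_k(w)\big].$$
By convexity, $\Delta_k(u,w)\le f_k(u)-f_k(w)$. We also write
$$p^k=g^k/\rho_k,\qquad\tau_k=\rho_k\beta_k,\qquad\kappa=(1-\sigma^2)/2,\qquad\nu=2/R_2-1>0.$$
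Note that $w^k\in\operatorname{dom}f_k$ by (1). The first lemma is a version of [2, Lemmas 2.2 and 2.3].

**Lemma 2.1.** *Under (1)–(4), for every $u\in H$:*

*(i) $R_1\kappa\lambda_k\le\tau_k\le2\lambda_k/\kappa$ and $\|w^k-x^k\|\le\|x^{k+1}-x^k\|/(2\kappa R_1)$.*

*(ii) $\|x^{k+1}-u\|^2+\nu\|x^{k+1}-x^k\|^2\le\|x^k-u\|^2+2\tau_k\langle p^k,u-w^k\rangle$.*

*(iii) $\langle p^k,u-w^k\rangle\le\Delta_k(u,w^k)+2\delta_k$.*

*Proof.* With $a=(x^k-z^k)/\lambda_k$, condition (2) reads $\langle a,g^k\rangle\ge\kappa(\|a\|^2+\|g^k\|^2)$. If $g^k=0$, then $a=0$ and (i) is clear. Otherwise $\kappa\|a\|\le\|g^k\|$, so $\kappa\lambda_k\le\beta_k\le\lambda_k/\kappa$. Moreover,
$$\|x^{k+1}-x^k\|=\lambda_k\langle a,g^k\rangle/\|g^k\|\ge2\kappa\|x^k-z^k\|,$$
which gives (i).

Since $\langle g^k,x^k-w^k\rangle=\beta_k\|g^k\|^2/\rho_k$, expanding the square gives
$$\|x^{k+1}-u\|^2=\|x^k-u\|^2+2\beta_k\langle g^k,u-w^k\rangle-(2/\rho_k-1)\beta_k^2\|g^k\|^2,$$
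hence (ii). Finally, (iii) is the $\delta_k$-subgradient inequality tested at $(u+w^k)/2$. □

We will use the following standard fact on nonnegative sequences:
$$\varphi_{k+1}+Q_k\le(1+\zeta_k)\varphi_k+\gamma_k,\ \ \sum(\zeta_k+\gamma_k)<\infty\ \Longrightarrow\ (\varphi_k)\text{ converges and }\sum Q_k<\infty.\tag{7}$$

Our condition on the steps is expressed by the next notion.

**Definition 2.1.** Let $a_k\in(0,\infty)$ and $b_k\in[0,\infty]$. We write $(b_k)\lhd(a_k)$ if, for all finite intervals $I_j\subset\mathbb N$ with $\min I_j\to\infty$ and all positive numbers $\eta_j\to0$,
$$\sum_{k\in I_j}a_k\to0\quad\Longrightarrow\quad\sum_{k\in I_j}\min\{b_k,\eta_j\}\to0 .$$

**Lemma 2.2.**

*(i) If $\sum b_k<\infty$, or if $b_k=O(a_k)$ as $k\to\infty$, then $(b_k)\lhd(a_k)$.*

*(ii) If $(b_k)\lhd(a_k)$, $(b_k')\lhd(a_k)$ and $0\le b_k''\le c(b_k+b_k')$ for some $c\ge1$ and all large $k$, then $(b_k'')\lhd(a_k)$.*

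*(iii) The relation $(b_k)\lhd(a_k)$ holds for $b_k\equiv\infty$, and hence for every $(b_k)$, if and only if $\liminf_k(a_k+\dots+a_{k+N})>0$ for some $N\ge0$.*

*Proof.* Part (i) is immediate. Part (ii) follows from
$$\min\{c(b+b'),\eta\}\le c(\min\{b,\eta\}+\min\{b',\eta\}).$$
In (iii), if such an $N$ exists and $\sum_{I_j}a_k\to0$, then $|I_j|\le N$ for large $j$, so $\eta_j|I_j|\to0$. If no such $N$ exists, there are intervals with $\min I_j\ge j$, $|I_j|=j$ and $\sum_{I_j}a_k\le1/j$. The definition then fails for $\eta_j=1/j$. □

**Lemma 2.3.** *Let $(\varphi_k)$ be a real sequence with $\varphi_{k+1}-\varphi_k\to0$ and $\varphi_{k+1}-\varphi_k\le b_k$, where $(b_k)\lhd(a_k)$. Let $e_k\ge0$ satisfy $\sum a_ke_k<\infty$. If $\liminf\varphi_k<t<\limsup\varphi_k$, then $(\varphi_k,e_k)\to(t,0)$ along a subsequence.*

*Proof.* Suppose not. Then there is $r>0$ such that $e_k\ge r$ for all large $k$ with $|\varphi_k-t|\le r$. Decreasing $r$, we may assume that $\liminf\varphi_k<t-r$ and $t+r<\limsup\varphi_k$. Hence there are indices $k_j<n_j$, with $k_j\to\infty$, such that
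$$\varphi_{k_j}<t-r,\qquad\varphi_{n_j}>t+r,\qquad|\varphi_k-t|\le r\ \text{ on }I_j=\{k:k_j<k<n_j\}.$$
Put $\eta_j=\sup_{k\ge k_j}|\varphi_{k+1}-\varphi_k|$, so that $\eta_j\to0$. For large $j$ the interval $I_j$ is nonempty, and $\sum_{I_j}a_k\le r^{-1}\sum_{k>k_j}a_ke_k\to0$. Therefore
$$2r<\varphi_{n_j}-\varphi_{k_j}\le\eta_j+\sum_{k\in I_j}\min\{b_k,\eta_j\}\to0,$$
a contradiction. □

To a bounded sequence $(x^k)$ we attach the set
$$\mathcal O=\{u\in H:\ \lim_k\|x^k-u\|\text{ exists}\}.$$
Part (i) of the next lemma is well known and is essentially Opial's argument [17]. Part (ii) produces new points of $\mathcal O$.

**Lemma 2.4.** *Let $(x^k)$ be bounded, with $\|x^{k+1}-x^k\|\to0$ and $\mathcal O\neq\emptyset$.*

*(i) $\mathcal O$ is a closed affine subspace and contains at most one weak cluster point of $(x^k)$.*

*(ii) Let $u^k\to u$ satisfy*
$$\|x^{k+1}-u^{k+1}\|^2\le\|x^k-u^k\|^2+b_k,\quad\text{with }(b_k)\lhd(a_k).$$
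*Let $e_k\ge0$ satisfy $\sum a_ke_k<\infty$. Suppose that $\mathcal O$ contains the limit of every weakly convergent subsequence of $(x^k)$ along which $e_k\to0$. Then $u\in\mathcal O$.*

*Proof.* (i) The set $\mathcal O$ is closed because the functions $\|x^k-\cdot\|$ are 1-Lipschitz. It is affine because, for $t\in\mathbb R$,
$$\|x-(1-t)u-tv\|^2=(1-t)\|x-u\|^2+t\|x-v\|^2-t(1-t)\|u-v\|^2 .$$
If $u,v\in\mathcal O$, then $\langle x^k,u-v\rangle$ converges. If both points are weak cluster points, this gives $\langle u,u-v\rangle=\langle v,u-v\rangle$, so $u=v$.

(ii) Let $\varphi_k=\|x^k-u^k\|^2$. Then $\varphi_k-\|x^k-u\|^2\to0$, and thus $\varphi_{k+1}-\varphi_k\to0$. Fix $y\in\mathcal O$. If $x^{k_j}\rightharpoonup\hat x$, then
$$\varphi_{k_j}\to\lim_k\|x^k-y\|^2+2\langle\hat x-y,y-u\rangle+\|y-u\|^2,$$
a number determined by $\hat x$.

Suppose that $(\varphi_k)$ does not converge. Apply Lemma 2.3 with two different values of $t$ and extract weakly convergent subsequences. Their limits are distinct by the last display, and they lie in $\mathcal O$ by hypothesis. This contradicts (i). □

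## 3. A sharp general result on global convergence

Assume (5), and define
$$\theta_k(u)=f_k(u)-\min\overline f\in[0,\infty],\qquad D=\{u\in H:\ (\lambda_k\theta_k(u))\lhd(\lambda_k)\}.$$
We replace the hypothesis $\inf\lambda_k>0$ by
$$\operatorname{dom}f_k\subset\overline{\operatorname{aff}}\,D\quad\text{for all }k.\tag{8}$$

**Theorem 3.1.** *Let $(x^k)$ be generated by (1)–(3) under (4). Assume (5), (6) and $\sum\lambda_k=\infty$. Then:*

*(i) The sequence $(x^k)$ is bounded and has exactly one weak cluster point $x^\infty$ in $\operatorname{Argmin}\overline f$. Moreover, $\operatorname{Argmin}\overline f\subset\overline{\operatorname{aff}}\,D\subset\mathcal O$.*

*(ii) If (8) holds, or if $\dim H<\infty$, then $x^k\rightharpoonup x^\infty$.*

*(iii) Condition (8) holds in each of the following cases:*

- *(a) $\limsup_kf_k(u)<\infty$ for all $u$ in a dense subset of $\operatorname{dom}\overline f$, as happens when $f_k\to\overline f$ pointwise;*
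- *(b) $f_{k+1}\le f_k$ for all $k$;*
- *(c) $\liminf_k(\lambda_k+\dots+\lambda_{k+N})>0$ for some $N\ge0$.*

*Proof.* (i) Put $e_k=\overline f(w^k)-\min\overline f\ge0$. By (5), $\Delta_k(u,w^k)\le\theta_k(u)-e_k$. Lemma 2.1 then gives, for every $u\in H$,
$$\|x^{k+1}-u\|^2+\nu\|x^{k+1}-x^k\|^2+2\tau_ke_k\le\|x^k-u\|^2+2\tau_k[\theta_k(u)+2\delta_k].\tag{9}$$
First take $u\in\operatorname{Argmin}\overline f$. By (4), (6) and (7), we have $u\in\mathcal O$, the sequence is bounded, $\|x^{k+1}-x^k\|\to0$, and $\sum\lambda_ke_k<\infty$. Lemma 2.1(i) gives $w^k-x^k\to0$.

If $x^{k_j}\rightharpoonup\hat x$ and $e_{k_j}\to0$, weak lower semicontinuity yields $\hat x\in\operatorname{Argmin}\overline f\subset\mathcal O$. Such a subsequence exists because $\sum\lambda_k=\infty$. With Lemma 2.4(i), this proves the existence and uniqueness of $x^\infty$.

Now take $u\in D$. By Lemma 2.2, the numbers $b_k=2\tau_k[\theta_k(u)+2\delta_k]$ satisfy $(b_k)\lhd(\lambda_k)$. In view of (9), Lemma 2.4(ii) applies with $u^k\equiv u$ and $a_k=\lambda_k$. Thus $D\subset\mathcal O$, and so $\overline{\operatorname{aff}}\,D\subset\mathcal O$. The inclusion $\operatorname{Argmin}\overline f\subset D$ follows from (6).

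(ii) Under (8), all the points $w^k$ lie in the weakly closed set $\mathcal O$. Hence every weak cluster point of $(x^k)$ lies in $\mathcal O$, and there is only one. If $\dim H<\infty$, then $\|x^k-x^\infty\|$ converges and has a subsequence tending to $0$.

(iii) We use Lemma 2.2. In case (a), $D$ contains a dense subset of $\operatorname{dom}\overline f$, and $\operatorname{dom}f_k\subset\operatorname{dom}\overline f$. In case (b), $D$ contains every $\operatorname{dom}f_k$. In case (c), $D=H$. □

**Example 3.1.** *Viscosity and log-exp approximations.* Let $\varepsilon_k\to0$ be positive. Take $f_k=\overline f+\varepsilon_kh$ with $h\ge0$ convex and continuous, or take $f_k=\varepsilon_k\log\sum_{i=1}^m\exp(h_i/\varepsilon_k)$ with $h_i\in\Gamma_0(H)$ and $\overline f=\max_ih_i$. In both cases $\overline f\le f_k\to\overline f$ pointwise, with errors $O(\varepsilon_k)$. If $\overline f$ is proper and has minimizers, weak convergence follows from
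$$\sum\lambda_k=\infty,\qquad\sum\lambda_k\varepsilon_k<\infty.$$
This allows, for instance, $\varepsilon_k=1/k$ and $\lambda_k=1/\sqrt k$. □

To discuss optimality, fix numbers $\lambda_k>0$, $\vartheta_k\in[0,\infty)$ and $M_k\in[1,\infty]$ with $\vartheta_k\le M_k$. Call $(\overline f,(f_k))$ *admissible* if (5) holds and there are constants $c(u)\in(0,\infty)$ such that, for all $k$,

- $\theta_k(u)\le c(u)\vartheta_k$ for every $u\in\operatorname{Argmin}\overline f$;
- $\theta_k(u)\le c(u)M_k$ for every $u$ in a fixed dense subset of $\operatorname{dom}\overline f$.

**Theorem 3.2.** *Let $\dim H=\infty$. The following statements are equivalent.*

*(i) For all admissible data, every sequence generated by (1)–(3) under (4) converges weakly to a minimizer of $\overline f$.*

*(ii) For all admissible data, every sequence generated by the exact iteration converges weakly to a minimizer of $\overline f$.*

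*(iii) $\sum\lambda_k=\infty$, $\ \sum\lambda_k\vartheta_k<\infty$, and $(\lambda_kM_k)\lhd(\lambda_k)$.*

*If the last condition in (iii) fails, there are admissible data and an exact sequence with no weak limit such that $\overline f$ is a continuous quadratic form with unique minimizer $0$, each $f_k$ is continuous with $f_k(0)=0$, and $f_k\to\overline f$ in the sense of Mosco.*

*Proof.* Theorem 3.1 and Lemma 2.2(ii) give (iii)⇒(i), and (i)⇒(ii) is trivial. We show that (ii) fails whenever one of the conditions in (iii) fails. Let $(\mathbf e_n)_{n\ge0}$ be an orthonormal sequence.

If $\sum\lambda_k<\infty$, take $f_k=\overline f=\|\cdot\|$ and $\|x^0\|>\sum\lambda_k$. The iterates converge to a nonzero point.

If $\sum\lambda_k\vartheta_k=\infty$, let $\overline f$ be the indicator function of the segment $[0,\mathbf e_0]$, and start on that segment. Let $f_k$ be either $\overline f+\vartheta_k\langle\cdot,\mathbf e_0\rangle$ or $\overline f+\vartheta_k(1-\langle\cdot,\mathbf e_0\rangle)$. An exact step moves the iterate by $\lambda_k\vartheta_k$ towards the corresponding endpoint, stopping there if it is reached. Switching whenever an endpoint is reached produces a sequence that visits both endpoints infinitely often.

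Suppose now that $(\lambda_kM_k)\lhd(\lambda_k)$ fails. We will rotate the iterate, with little loss of norm, during intervals whose total step length is small.

*Step 1: the intervals.* Put $T_j=2\pi j+\pi/2$ for $j\ge1$. There are $\gamma>0$, intervals $I_j$ with $\max I_j<\min I_{j+1}$, and numbers $\eta_j$ such that
$$\sum_{k\in I_j}\lambda_k\le\eta_j\le\gamma2^{-j}T_j^{-2},\qquad \Sigma_j:=\sum_{k\in I_j}\min\{\lambda_kM_k,\eta_j\}\in[\gamma,2\gamma].$$
Indeed, start from intervals violating Definition 2.1 with $\Sigma_j\ge\gamma$. Enlarge $\eta_j$ to at least $\sum_{I_j}\lambda_k$ and pass to a subsequence. Then shorten each interval to get $\Sigma_j\in[\gamma,2\gamma]$, which is possible because each term is at most $\gamma$.

For $k\in I_j$ set $d_k=\min\{\lambda_kM_k,\eta_j\}/\Sigma_j$. Then
$$\sum_{k\in I_j}d_k=1,\qquad d_k\le2^{-j}T_j^{-2},\qquad\frac1{2\gamma}\le\frac{d_k}{\lambda_k}\le\frac{M_k}\gamma.\tag{10}$$

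*Step 2: the directions.* For $t\in[0,1]$ put $\alpha(t)=\min\{t,1-t\}$ and
$$c_j(t)=\sin\alpha(t)\,\mathbf e_0+\cos\alpha(t)\,[\cos(T_jt)\,\mathbf e_j+\sin(T_jt)\,\mathbf e_{j+1}].$$
This is a $2T_j$-Lipschitz curve on the unit sphere from $\mathbf e_j$ to $\mathbf e_{j+1}$. Define $v^0=\mathbf e_1$ and
$$v^{k+1}=c_j\Big(\sum_{i\in I_j,\ i\le k}d_i\Big)\ \text{ if }k\in I_j,\qquad v^{k+1}=v^k\ \text{ if }k\notin\textstyle\bigcup_jI_j .$$
Let $s_k=\|v^{k+1}-v^k\|$. For $k\in I_j$, the projections of $v^k$ and $v^{k+1}$ on $\operatorname{span}\{\mathbf e_j,\mathbf e_{j+1}\}$ have norms at least $1/2$ and form the angle $T_jd_k\le1$. Hence
$$T_jd_k/4\le s_k\le2T_jd_k<1,\qquad s_k^2\le2^{2-j}d_k.\tag{11}$$
In particular, $\sum s_k^2<\infty$.

*Step 3: the functions.* Define a positive, injective, self-adjoint operator $A$ of norm $1$ by
$$A\mathbf e_j=2^{-j}\Big(1+\sum_{k<\min I_j}\lambda_k\Big)^{-1}\mathbf e_j\quad(j\ge1),\qquad A=I\ \text{ on }\{\mathbf e_j:j\ge1\}^\perp.$$
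Put $a_k=\langle Av^{k+1},v^{k+1}\rangle$. The gap preceding $I_j$ contributes at most $2^{-j}$ to $\sum\lambda_ka_k$, and $I_j$ contributes at most $\eta_j$. This series therefore converges, and the sequence
$$r_0=1,\qquad r_{k+1}=r_k\,\frac{1-s_k^2/2}{1+\lambda_ka_k}$$
decreases to some $r>0$. Set
$$x^k=r_kv^k,\qquad q^k=\frac{x^k-x^{k+1}}{\lambda_k}-Ax^{k+1},$$
$$\overline f(x)=\tfrac12\langle Ax,x\rangle,\qquad f_k(x)=\overline f(x)+|\langle q^k,x\rangle|.$$
Since $\langle v^k,v^{k+1}\rangle=1-s_k^2/2$, the definition of $r_{k+1}$ gives $\langle q^k,x^{k+1}\rangle=0$. Consequently
$$(x^k-x^{k+1})/\lambda_k=Ax^{k+1}+q^k\in\partial f_k(x^{k+1}),$$
so $(x^k)$ is an exact sequence.

We have $\langle x^k,\mathbf e_0\rangle=0$ for $k=\min I_j$. On the other hand, $d_k\le1/4$, so $\langle x^{k+1},\mathbf e_0\rangle\ge r\sin(1/4)$ for some $k\in I_j$. Thus $(x^k)$ has no weak limit.

*Step 4: admissibility and Mosco convergence.* Outside the intervals, $q^k$ is both parallel and orthogonal to $v^{k+1}$, so $q^k=0$. For $k\in I_j$ we have $q^k\in\operatorname{span}\{\mathbf e_0,\mathbf e_j,\mathbf e_{j+1}\}$. Since $r_k-r_{k+1}=r_ks_k^2/2+\lambda_ka_kr_{k+1}$, (10) and (11) give
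$$\Big\|q^k-\frac{r_k}{\lambda_k}(v^k-v^{k+1})\Big\|\le\frac{s_k^2}{2\lambda_k}+2\le C\,\frac{d_k}{\lambda_k},\qquad C=1+4\gamma.$$
As $|\langle v^k-v^{k+1},\mathbf e_0\rangle|\le d_k$, it follows that
$$|\langle q^k,\mathbf e_0\rangle|\le(1+C)\frac{d_k}{\lambda_k},\qquad\|q^k\|\ge\Big(\frac{rT_j}4-C\Big)\frac{d_k}{\lambda_k}.\tag{12}$$

Let $H_0$ be the dense subspace of vectors orthogonal to all but finitely many $\mathbf e_n$. For $u\in H_0$ and large $k$, we have $\langle q^k,u\rangle=\langle q^k,\mathbf e_0\rangle\langle u,\mathbf e_0\rangle$. By (10) and (12), $f_k(u)\le c(u)M_k$. Since $\operatorname{Argmin}\overline f=\{0\}$ and $f_k(0)=0$, the data are admissible.

Let $\Pi_k$ be the orthogonal projection onto $\{q^k\}^\perp$. By (12), $\Pi_ku\to u$ for $u\in H_0$, and hence for all $u\in H$. Then $f_k(\Pi_ku)=\overline f(\Pi_ku)\to\overline f(u)$, so every point has a strong recovery sequence. The weak lower limit inequality follows from $f_k\ge\overline f$. This proves Mosco convergence. □

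**Remark 3.1.** Take $M_k\equiv\infty$ and $\vartheta_k\equiv0$. By Lemma 2.2(iii), condition (c) of Theorem 3.1 is then exactly what the steps must satisfy for (4)–(6) alone to guarantee weak convergence to a minimizer. In particular, one cannot simply replace $\inf\lambda_k>0$ by $\sum\lambda_k=\infty$ in [2, Theorem 3.1(iii)].

**Remark 3.2.** If $\lambda_k\to0$ and $\sum\lambda_k=\infty$, the boundedness in case (a) cannot be relaxed to any growth rate $M_k\to\infty$. Indeed, choose $I_j$ so far out that $M_k\ge j$ and $\lambda_k\le j^{-2}$ on it, with $\sum_{I_j}\lambda_k\in[1/j,2/j]$. Then $\sum_{I_j}\min\{\lambda_kM_k,1/j\}\ge1$.

## 4. Parametric approximation schemes

### 4.1. Convergence through successive scales

We now drop (5) and (6), which exclude most penalty methods. A *path* is a sequence $(u^k)$ with $\sum\|u^{k+1}-u^k\|<\infty$. We assume that there are a path $(y^k)$, numbers $\theta_k\ge0$ and functions $E_k:\operatorname{dom}f_k\to[0,\infty)$ such that
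$$\Delta_k(y^k,w)\le\theta_k-E_k(w)\ \text{ for all }w\in\operatorname{dom}f_k,\qquad\sum\lambda_k\theta_k<\infty.\tag{13}$$
If the $f_k$ have minimizers $y^k$ forming a path, then (13) holds with $\theta_k=0$ and $E_k=f_k-\min f_k$. The use of such a path as a moving reference comes from [5, 14], and the next statement adapts [2, Proposition 4.1].

**Proposition 4.1.** *Under (1)–(4) and (13), the sequence $(x^k)$ is bounded, $\lim y^k\in\mathcal O$, $x^{k+1}-x^k\to0$ and $w^k-x^k\to0$. Moreover, the numbers*
$$P_k=\langle p^k,w^k-y^k\rangle+\theta_k+2\delta_k$$
*satisfy $P_k\ge E_k(w^k)$ and $\sum\lambda_kP_k<\infty$.*

*Proof.* The bound $P_k\ge E_k(w^k)$ follows from Lemma 2.1(iii). Put $\varphi_k=\|x^k-y^k\|^2$, $\zeta_k=\|y^{k+1}-y^k\|$ and $Q_k=\nu\|x^{k+1}-x^k\|^2+2\tau_kP_k$. Lemma 2.1(ii) and the triangle inequality give
$$\|x^{k+1}-y^k\|^2+Q_k\le\varphi_k+2\tau_k(\theta_k+2\delta_k),$$
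$$\varphi_{k+1}\le(1+\zeta_k)\|x^{k+1}-y^k\|^2+\zeta_k+\zeta_k^2.$$
Combine these inequalities, then apply (7) and Lemma 2.1(i). □

Define
$$G_k(u)=\sup_{w\in\operatorname{dom}f_k}\Delta_k(u,w)_+\ \le\ f_k(u)-\inf f_k .$$
This quantity plays the role of the Brézis–Haraux function in [4], and it is compatible with approximate subgradients. A *scale* is a positive sequence $\omega=(\omega_k)$; the constant scale is denoted by $1$. We introduce three kinds of sets.

- $U_0$ is the set of limits of paths $(u^k)$ with $\sum\lambda_kG_k(u^k)<\infty$.
- $U(\omega)$ is the set of limits of paths with $(\lambda_kG_k(u^k))\lhd(\lambda_k\omega_k)$. This relation holds for all steps if $G_k(u^k)=O(\omega_k)$.
- $L(\omega)$ is the set of weak limits of sequences $v^j\in\operatorname{dom}f_{k_j}$ with $k_j\to\infty$ and $E_{k_j}(v^j)/\omega_{k_j}\to0$.

Let $V$ be the smallest closed affine subspace such that
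$$U_0\subset V,\qquad\text{and}\qquad L(\omega)\subset V\ \Rightarrow\ U(\omega)\subset V\ \text{ for every scale }\omega.\tag{14}$$
It exists because $H$ satisfies (14) and (14) is preserved by intersections. In practice, one shows that $V$ is large by applying (14) to one scale after another.

**Theorem 4.1.** *Let $(x^k)$ be generated by (1)–(3) under (4) and (13). Then:*

*(i) $\lim_k\|x^k-u\|$ exists for every $u\in V$.*

*(ii) If $\operatorname{dom}f_k\subset V$ for all $k$, then $(x^k)$ converges weakly. Its limit belongs to $L(\omega)$ for every scale with $\sum\lambda_k\omega_k=\infty$.*

*Proof.* (i) It suffices to check that $\mathcal O$ satisfies (14). Let $(u^k)$ be a path. By Lemma 2.1 and the boundedness of $(x^k)$, there is a constant $C$ such that
$$\|x^{k+1}-u^{k+1}\|^2\le\|x^k-u^k\|^2+b_k,\qquad b_k=2\tau_k[G_k(u^k)+2\delta_k]+C\|u^{k+1}-u^k\|.$$
For a path defining a point of $U_0$, we have $\sum b_k<\infty$. Hence $U_0\subset\mathcal O$ by (7).

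Suppose that $L(\omega)\subset\mathcal O$, and let $(u^k)$ define a point $u\in U(\omega)$. Put $a_k=\lambda_k\omega_k$ and $e_k=E_k(w^k)/\omega_k$. Then $(b_k)\lhd(a_k)$ by Lemma 2.2, and $\sum a_ke_k<\infty$ by Proposition 4.1. Since $w^k-x^k\to0$, any weak limit of a subsequence along which $e_k\to0$ lies in $L(\omega)\subset\mathcal O$. Lemma 2.4(ii) gives $u\in\mathcal O$.

(ii) All the points $w^k$ lie in $V$, so all weak cluster points of $(x^k)$ lie in $V\subset\mathcal O$. By Lemma 2.4(i), there is only one. If $\sum\lambda_k\omega_k=\infty$, then $\liminf_kE_k(w^k)/\omega_k=0$, so the limit belongs to $L(\omega)$. □

**Remark 4.1.** In [2, Theorem 4.1], the $f_k$ have minimizers $y^k$ forming a path with limit $x^*$, and the variational convergence hypotheses give $L(1)\subset\operatorname{Argmin}\overline f$. The fast parametrization condition, as used in the proof there, provides for each minimizer $\bar x$ a number $\eta>0$ with $x^*+\eta(\bar x-x^*)\in U_0$. Since $x^*\in U_0$, we get $L(1)\subset V$, and hence $U(1)\subset V$.

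If $\inf\lambda_k>0$, then $U(1)=H$, and we recover the weak convergence proved in [2]. The same conclusion now follows from $\sum\lambda_k=\infty$ whenever the domains of the $f_k$ lie in the closed affine hull of $\{u:\limsup_kf_k(u)<\infty\}$.

**Example 4.1.** *Viscosity with two scales.* Let $f,h\in\Gamma_0(H)$, with $h$ finite on $C=\operatorname{Argmin}f$ and $S=\operatorname{Argmin}_Ch\ne\emptyset$. Let $f_k=f+\varepsilon_kh$ with $0<\varepsilon_k\to0$. Assume the summability condition used in [4, 13]:
$$\sum\lambda_k\pi_k<\infty,\qquad\pi_k=\min f+\varepsilon_k\min_Ch-\inf f_k\ge0.$$
Then (13) holds with a constant path in $S$, $\theta_k=\pi_k$, and
$$E_k(u)=f_k(u)-\inf f_k=\pi_k+[f(u)-\min f]+\varepsilon_k[h(u)-\min_Ch].$$
Write $\varepsilon=(\varepsilon_k)$. Since $G_k\le E_k$, we have $S\subset U_0$, $C\subset U(\varepsilon)$ and $\operatorname{dom}f_k\subset U(1)$. Since $h$ is bounded below on bounded sets, weak lower semicontinuity gives $L(1)\subset C$ and $L(\varepsilon)\subset S$.

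Applying (14) with $\varepsilon$ and then with $1$ shows that $\operatorname{dom}f_k\subset V$. So the iterates converge weakly, and the limit is in $S$ if $\sum\lambda_k\varepsilon_k=\infty$. This contains [2, Theorem 4.3], where $\dim H<\infty$, $\inf\lambda_k>0$ and $\pi_k\equiv0$. □

### 4.2. Penalty/barrier methods under fast parametrization

Let $f,h_1,\dots,h_m\in\Gamma_0(H)$. Consider the program
$$f^*=\min\{f(x):h_i(x)\le0,\ i=1,\dots,m\}\tag{15}$$
and its approximations
$$f_k=f+\varepsilon_k\sum_{i=1}^m\psi(h_i/\varepsilon_k),\qquad\varepsilon_k>0.\tag{16}$$
The following *standing assumptions* apply in the rest of the paper.

- The solution set $S$ of (15) is nonempty.
- Slater's condition holds: there are $\hat x\in\operatorname{dom}f$ and $\gamma>0$ with $h_i(\hat x)\le-\gamma$ for all $i$.
- The function $\psi\in\Gamma_0(\mathbb R)$ is nondecreasing and finite on $(-\infty,0)$, and $\psi(s)/s\to\infty$ as $s\to\infty$. We set $\psi(\infty)=\infty$.

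In this subsection we also require
$$\sup_{s\le-1}[\psi(s/2)-\psi(s)]<\infty.\tag{17}$$
This holds for the log-barrier and for every $\psi$ that is bounded below, such as the exponential penalty and the inverse barrier. No optimal path is assumed, and $f_k$ need not have a minimizer.

**Corollary 4.1.** *Suppose that the standing assumptions and (17) hold, that $\varepsilon_k\searrow0$, and that $\sum\lambda_k=\infty$ and $\sum\lambda_k\varepsilon_k<\infty$. Then every sequence generated by (1)–(3) under (4) for the functions (16) converges weakly to a solution of (15).*

*Proof.* Let $X=\operatorname{dom}f\cap\bigcap_i\operatorname{dom}h_i$. Slater's condition provides multipliers $\mu_i\ge0$ with $f+\sum\mu_ih_i\ge f^*$ on $X$. Put $\mu=1+\max_i\mu_i$ and
$$E=f-f^*+\mu\sum_i(h_i)_+ .$$
Then $E\in\Gamma_0(H)$, $E\ge\sum_i(h_i)_+$, and $E^{-1}(0)=S$.

There is a constant $c\ge0$ such that
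$$2\big[\psi\big(\tfrac{s-1}2\big)-\psi(s)\big]\le c-\mu s_+\quad\text{for all }s\in\operatorname{dom}\psi.$$
For $s\le-1$ this follows from (17) and monotonicity. For $s\ge-1$ the left side is at most $\psi(-1)-\psi(s)$, and $\psi$ is superlinear.

Apply this bound with $s=h_i(w)/\varepsilon_k$. If $u\in\operatorname{dom}f$ and $h_i(u)\le-\varepsilon_k$ for all $i$, we obtain
$$\Delta_k(u,w)\le f(u)-f^*+mc\,\varepsilon_k-E(w)\quad\text{for all }w\in\operatorname{dom}f_k.\tag{18}$$

Discarding finitely many indices, assume $\varepsilon_k\le\gamma$. For $\bar x\in S$, the points $y^k=\bar x+(\varepsilon_k/\gamma)(\hat x-\bar x)$ form a path with $h_i(y^k)\le-\varepsilon_k$ and $f(y^k)-f^*=O(\varepsilon_k)$. By (18), condition (13) holds with $E_k=E$, and $S\subset U_0$. Since $L(1)\subset E^{-1}(0)=S$, we get $U(1)\subset V$.

Again by (18), $U(1)$ contains every strictly feasible point of $\operatorname{dom}f$. For $w\in X$, the point $\hat x+t(w-\hat x)$ is such a point for all small $t\ge0$. Hence $\operatorname{dom}f_k\subset X\subset V$, and Theorem 4.1(ii) applies. □

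### 4.3. Penalty/barrier methods under arbitrary parametrization

For more regular data, the condition $\sum\lambda_k\varepsilon_k<\infty$ can be removed if we keep the finite-length optimal path assumed in [2, §4]. Write $h_0=f$.

Following Rockafellar [18], a finite convex function is *faithfully convex* if, whenever it is affine on a nondegenerate segment, it is affine on the whole line through that segment. Real-analytic convex functions and strictly convex functions have this property. A related condition is used in $\mathbb R^n$ in [15]. We assume:

**(H1)** The functions $h_0,\dots,h_m:H\to\mathbb R$ are Fréchet differentiable, bounded on bounded sets, and faithfully convex.

**(H2)** The domain of $\psi$ is open, $\psi$ is differentiable there with $\psi'>0$, and $\psi'(s)\to0$ as $s\to-\infty$. Moreover,
$$\limsup_{\varepsilon\to0^+}\frac{\psi'(a/\varepsilon)}{\psi'(b/\varepsilon)}<1\tag{19}$$
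for $a<b<0$, and also for $0<a<b$ if $\operatorname{dom}\psi=\mathbb R$.

The exponential penalty, the log-barrier and the inverse barrier satisfy (H2).

The constraints act with weights that need not be ordered into scales. We handle them with the following lemma, whose proof follows the induction of Amemiya and Ando [3].

**Lemma 4.1.** *Let $N_0,\dots,N_m$ be closed subspaces, let $x^*\in H$, and let $(x^k)$ be bounded with $x^{k+1}-x^k\to0$. Suppose that*
$$x^{k+1}-x^k=-\sum_{i=0}^ma_{i,k}v^{i,k},\qquad a_{i,k}\ge0,\quad v^{i,k}\perp N_i,\quad\sup_{i,k}\|v^{i,k}\|<\infty.$$
*For each $i$, let $e_{i,k}\ge0$ satisfy $\sum_ka_{i,k}e_{i,k}<\infty$, and suppose that*
$$x^{k_j}\rightharpoonup w,\quad e_{i,k_j}\to0\quad\Longrightarrow\quad w\in x^*+N_i\tag{20}$$
*for every subsequence. Then $(x^k)$ converges weakly.*

*Proof.* We prove the following claim for $J\subset\{0,\dots,m\}$ by induction on $|J|$.

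*Claim.* Suppose that $k_j\le n_j$, $k_j\to\infty$, $x^{k_j}\rightharpoonup p$, $x^{n_j}\rightharpoonup q$, and $\sum_{k_j\le k<n_j}a_{i,k}\to0$ for each $i\notin J$. Then $p=q$.

For $J=\{0,\dots,m\}$, the claim says that the weak cluster point is unique.

Let $N_J=\bigcap_{i\in J}N_i$, with $N_\emptyset=H$. Summing the increments from $k_j$ to $n_j$ shows that $p-q\perp N_J$. So $p=q$ if both points lie in $x^*+N_J$. In particular, the claim holds for $J=\emptyset$.

Suppose that $p\ne q$ and that $p\notin x^*+N_i$ for some $i\in J$. Choose a weakly closed weak neighborhood $W$ of $p$ that misses both $q$ and $x^*+N_i$. By (20), $e_{i,k}$ is bounded away from $0$ for large $k$ with $x^k\in W$. Hence
$$\sum_{k:\,x^k\in W}a_{i,k}<\infty.$$
For large $j$ we have $x^{k_j}\in W$ and $x^{n_j}\notin W$. Let $l_j<n_j$ be the largest index such that $x^k\in W$ for all $k_j\le k\le l_j$. The induction hypothesis for $J\setminus\{i\}$ applies to the pairs $(k_j,l_j)$ and shows that $x^{l_j}\rightharpoonup p$. Then $x^{l_j+1}\rightharpoonup p$, contradicting $x^{l_j+1}\notin W$.

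If instead $q\notin x^*+N_i$ for some $i\in J$, use a neighborhood of $q$ and run the same argument backwards from $n_j$. □

**Theorem 4.2.** *Suppose that the standing assumptions, (H1) and (H2) hold. Let $\varepsilon_k\to0$, and assume that the functions (16) have minimizers $y^k$ with $\sum\|y^{k+1}-y^k\|<\infty$. Let $(x^k)$ be generated by (1)–(3) under (4), with $\delta_k=0$ and arbitrary steps $\lambda_k>0$. Then $(x^k)$ converges weakly. If $\sum\lambda_k=\infty$, its limit solves (15).*

*Proof.* Let $x^*=\lim y^k$. Each $f_k$ is differentiable on its open domain, so $p^k=\nabla f_k(w^k)$ and $\nabla f_k(y^k)=0$. By Proposition 4.1, $(x^k)$ is bounded, $x^{k+1}-x^k\to0$, $w^k-x^k\to0$, and
$$\sum\tau_k\langle\nabla f_k(w^k),w^k-y^k\rangle<\infty.\tag{21}$$

*Step 1: decomposition of the increments.* Consider the closed subspaces
$$N_0=\{d:\langle\nabla h_0(\cdot),d\rangle\text{ is constant}\},\qquad N_i=\{d:\langle\nabla h_i(\cdot),d\rangle\equiv0\}\quad(i\ge1).$$
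Put $\mu_{0,k}=\bar\mu_{0,k}=1$. For $i\ge1$, put $\mu_{i,k}=\psi'(h_i(w^k)/\varepsilon_k)$ and $\bar\mu_{i,k}=\psi'(h_i(y^k)/\varepsilon_k)$. Define
$$a_{i,k}=\tau_k(\mu_{i,k}+\bar\mu_{i,k}),\qquad t_{i,k}=\frac{\mu_{i,k}}{\mu_{i,k}+\bar\mu_{i,k}},$$
$$v^{i,k}=t_{i,k}\nabla h_i(w^k)-(1-t_{i,k})\nabla h_i(y^k),\qquad e_{i,k}=\langle v^{i,k},w^k-y^k\rangle.$$
By (H1) and convexity, the gradients are bounded on bounded sets, so the vectors $v^{i,k}$ are bounded. They are orthogonal to $N_i$; for $i=0$ this uses $t_{0,k}=1/2$. Furthermore,
$$x^{k+1}-x^k=-\tau_k[\nabla f_k(w^k)-\nabla f_k(y^k)]=-\sum_ia_{i,k}v^{i,k}.$$
With $B_i(u,v)=h_i(u)-h_i(v)-\langle\nabla h_i(v),u-v\rangle\ge0$, we have
$$e_{i,k}=t_{i,k}B_i(y^k,w^k)+(1-t_{i,k})B_i(w^k,y^k)+(2t_{i,k}-1)[h_i(w^k)-h_i(y^k)].\tag{22}$$
The last term is nonnegative because $\psi'$ is nondecreasing. Hence $e_{i,k}\ge0$, and (21) gives $\sum_ka_{i,k}e_{i,k}<\infty$ for every $i$.

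*Step 2: verification of (20).* Fix $i$ and a subsequence along which $x^k\rightharpoonup w$ and $e_{i,k}\to0$. Then $w^k\rightharpoonup w$. Passing to a further subsequence, assume that $h_i(w^k)-h_i(y^k)\to\ell$.

By (22), $\min\{B_i(y^k,w^k),B_i(w^k,y^k)\}\le e_{i,k}$. The gradient inequalities at the two endpoints of $[y^k,w^k]$ therefore give, for $s\in(0,1)$,
$$h_i(y^k+s(w^k-y^k))-h_i(y^k)\ge s[h_i(w^k)-h_i(y^k)]-e_{i,k}.$$
By Fréchet differentiability at $x^*$ and the boundedness of $(w^k)$, the upper limit of the left side is at most $s\langle\nabla h_i(x^*),w-x^*\rangle+o(s)$. Divide by $s$ and let $s\to0$. Together with convexity and weak lower semicontinuity, this gives
$$\ell\le\langle\nabla h_i(x^*),w-x^*\rangle\le h_i(w)-h_i(x^*)\le\ell.$$
Thus $h_i$ is affine on $[x^*,w]$. With $d=w-x^*$, faithful convexity yields $h_i(x^*+td)=h_i(x^*)+t\ell$ for all $t\in\mathbb R$. For any $u\in H$,
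$$h_i(u+td)=\lim_{s\to0^+}h_i\big((1-s)u+s(x^*+td/s)\big)\le h_i(u)+t\ell.$$
Since $t$ may have either sign, $\langle\nabla h_i(\cdot),d\rangle\equiv\ell$. This proves (20) for $i=0$.

For $i\ge1$ it remains to show that $\ell=0$. Otherwise $h_i(w^k)$ and $h_i(y^k)$ have different limits. Choose $a<b$ of the same sign strictly between these limits. They can be positive only if $\operatorname{dom}\psi=\mathbb R$. By (19) and the monotonicity of $\psi'$, the smaller of $\mu_{i,k},\bar\mu_{i,k}$ divided by the larger has upper limit less than $1$. The last term of (22) then stays away from $0$, a contradiction.

So (20) holds for every $i$, and Lemma 4.1 gives $x^k\rightharpoonup x^\infty$ for some $x^\infty\in H$.

*Step 3: optimality.* By (H2), $\varepsilon\psi(a/\varepsilon)\to0$ as $\varepsilon\to0$ for each $a<0$. Hence $f_k(u)\to f(u)$ at strictly feasible points, and Slater's condition gives $\limsup_k\min f_k\le f^*$. If $\sum\lambda_k=\infty$, then (21) and convexity yield a subsequence along which $\limsup f_k(w^k)\le f^*$.

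The values $h_i(w^k)$, $0\le i\le m$, are bounded below by some $-K<0$. Each penalty term is therefore at least $\varepsilon_k\psi(-K/\varepsilon_k)\to0$, and so $f(x^\infty)\le f^*$. If $h_i(x^\infty)>a>0$ for some $i\ge1$, the corresponding penalty term would eventually be at least $\varepsilon_k\psi(a/\varepsilon_k)\to\infty$, which is impossible. Hence $x^\infty$ is feasible and belongs to $S$. □

**Remark 4.2.** If $\varepsilon_k\searrow0$, the hypothesis on $(y^k)$ follows from the finite-length assumption of [2, §4]. For the present class of programs, weak convergence thus needs neither the fast condition of [2, Theorem 4.1] nor the strong convexity and slow condition of [2, Theorem 4.2]. The latter theorem gives strong convergence, which we do not claim here. We do not know whether the finite-length hypothesis can be removed from Theorem 4.2 in infinite dimension.
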